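# The Price of Integer Flows in 2-Commodity Network Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-commodity integer network synthesis problem of Kabadi, Chandrasekaran and Nair asks for integer capacities but allows fractional flows. We determine what it costs, in the worst case, to require integer flows as well. Let OPT be the minimum total integer capacity when flows may be fractional. For any fixed number $k\ge2$ of commodities and arbitrary integer requirements, we construct in $O(n^2)$ time a network that admits integer flows and has total capacity at most $\frac76\mathrm{OPT}+C_k$, where $C_2=34$. The factor $7/6$ cannot be lowered. We prove that the integer-flow problem is APX-hard, even for two equal 0/1 matrices, so no polynomial algorithm has constant additive error unless P = NP. The same hardness holds for the related 0/1 integer-flow problem of Hassin and Levin, whose approximation ratio we improve from $7/6$ to $14/13$.

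*Key words:* 2-Commodity Flow, Network Synthesis, Edge-Disjoint Paths, Inapproximability

## 1. Introduction

Gomory and Hu [4] showed how to build a network of minimum total capacity that meets a matrix of flow requirements, one pair of nodes at a time. The version with integer capacities is treated in [2,3,15], and is extended to tree-metric costs, for requirements of at least 2, in [7].

Kabadi, Chandrasekaran and Nair [11] introduced the 2-commodity integer network synthesis problem (2-INSP). It has two requirement matrices $R$ and $S$, and any one requirement of $R$ must be met together with any one of $S$. They solve several special cases exactly and state an additive error of 3 for the general case (see the remark after Lemma 5). They point out that their model requires only the capacities to be integers. The flows are then guaranteed only to be half-integral [8].

We ask how much of this survives when the flows must be integers. We state the resulting integer flow synthesis problem ($k$-IFSP) for $k$ commodities, regarding an edge of capacity $c$ as $c$ parallel edges.

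*Given symmetric, non-negative, integer matrices $R^1,\dots,R^k$ with zero diagonals, indexed by $N=\{1,\dots,n\}$, find a network $G$ on $N$ with the fewest edges such that the following holds. For every choice of pairs $(i_1,j_1),\dots,(i_k,j_k)$, there is a family of edge-disjoint paths containing, for each $t$, its own $r^t_{i_tj_t}$ paths from $i_t$ to $j_t$.*

Let $\mathrm{OPT}_I$ be the optimal value, and let OPT be the optimal value when flows may be fractional. For $k=2$, OPT is the optimum of 2-INSP.

The closest earlier work is by Hassin and Levin [6]. They use one matrix and serve any two *distinct* pairs simultaneously. With 0/1 requirements and integer flows, this gives the following problem, which we call the HL-problem.

*Given a simple graph $H$ on $N$, find a network on $N$ with the fewest edges in which the ends of any one edge, or of any two distinct edges, of $H$ can be joined by edge-disjoint paths.*

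They give a $7/6$-approximation algorithm for it. We denote its optimum by $\mathrm{OPT}_{HL}$. By *2-IFSP on $H$* we mean the instance in which both matrices are the adjacency matrix of $H$. Every solution of that instance is HL-feasible.

Our results are as follows.

1. For every $k\ge2$ and all requirement matrices, $\mathrm{OPT}_I\le\frac76\mathrm{OPT}+C_k$, where $C_k=O(k^5)$, and $7/6$ is best possible. After a simple reduction, the only nodes that contribute to the multiplicative loss are those whose largest requirement is 1 for two commodities and 0 for all others (Theorem 12).
2. For 2-IFSP on a graph $H$ of minimum degree at least 3, the difference $\mathrm{OPT}_I-\mathrm{OPT}$ is within constant factors of the chromatic number of $H$ (Theorem 9).
3. Both 2-IFSP on a graph and the HL-problem are APX-hard (Theorem 10).
4. Both have a polynomial $14/13$-approximation algorithm (Theorem 11).

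The constant $7/6$ originates in [6], and we claim no priority for Lemma 2 and Theorem 8, which concern unit requirements only. What is new in item 1 is that neither larger requirements nor further commodities make the constant worse. To our knowledge, items 2–4 are new.

Section 2 constructs the networks that serve as building blocks. Section 3 contains the lower bounds and the hardness result. Section 4 treats the 0/1 case, and Section 5 the general case.

## 2. Networks With a Hub

We write $z(G)$ for the number of edges of $G$ and $\delta(X)$ for the number of edges leaving a node set $X$. To *link* a list of pairs is to join them by edge-disjoint paths. The two nodes of a pair are distinct, but nodes and pairs may be repeated in the list. A network is *weakly $d$-linked* if it links every list of $d$ pairs.

Identifying two nodes and discarding loops destroys no linkage. We may therefore use additional (Steiner) nodes and identify them with a node of $N$ at the end.

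Each network in this section has a distinguished node $h$, its *hub*. Given a list of pairs, put one token on each node of each pair. We use the following observation.

$(*)$ *If every set $X$ with $h\notin X$ holds at most $\delta(X)$ tokens, then the pairs can be linked.*

Indeed, by the max-flow min-cut theorem, all tokens then have edge-disjoint paths to $h$.

A *frame* is a loopless network with a hub $h$ in which every nonempty set $X\not\ni h$ has $\delta(X)\ge4$, unless $X$ is a single node of degree 3. A frame is 3-edge-connected.

**Lemma 1** *Let $G$ be obtained from a frame $F$ by subdividing each edge with a possibly empty sequence of new nodes. Suppose that at each node of degree 3, at most one edge receives more than one node. Take two pairs of nodes of $G$, such that any pair lying within one sequence is consecutive in it. Then $G$ links the two pairs.*

**Proof.** The network $G$ is 2-edge-connected. If the nodes of one pair are adjacent, we join them by that edge and join the other pair in the rest of $G$. So assume that neither pair is adjacent. Then no pair lies within one sequence.

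By $(*)$, we may assume that some set $X\not\ni h$ holds more than $\delta(X)$ tokens. We may take $X$ connected. It holds at least three tokens, hence a whole pair, so it contains a node of $F$. Since
$$3\ge\delta_G(X)\ge\delta_F(X\cap V(F)),$$
it contains exactly one node $c$ of $F$. This node has degree 3, and $X$ holds all four tokens. Thus every terminal is $c$ or lies in one of the three sequences at $c$.

Two of these sequences have at most one node; call the third one *long*. Among the terminals in the long sequence, take one nearest to $c$, and choose its pair. If there is no such terminal, choose either pair. Join the chosen pair by the path that uses only $c$ and nodes of the three sequences.

This path uses parts of at most two edges of $F$, and none of its inner nodes of degree 2 is a terminal. After its edges are deleted, each terminal of the other pair still has a path to a node of $F$. Since $F$ minus two edges is connected, the other pair can be joined. ∎

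We use two frames, each defined for $q\ge1$.

- The *necklace* is a cycle through $h$ and $q$ other nodes, with every edge doubled. It has $2q+2$ edges and is 4-edge-connected.
- The *ladder* consists of two rails $h,u_1,\dots,u_q,h$ and $h,v_1,\dots,v_q,h$, together with the rungs $u_iv_i$. It has $3q+2$ edges. A set $X\not\ni h$ that meets both rails has $\delta(X)\ge4$, and one that meets only one rail has $\delta(X)\ge2+|X|$.

**Lemma 2** *For every node set $W$ there is a weakly 2-linked network on $W\cup\{h\}$ with at most $\frac76|W|+3$ edges.*

**Proof.** If $|W|=1$, use a double edge. If $|W|\ge2$, take the ladder with $q=\lceil|W|/6\rceil$, and use $2q$ nodes of $W$ as its non-hub nodes. Insert the remaining nodes, at most one in each rail edge and at most two in each rung. There is room for $4q+2$ of them. The network has $|W|+q+2$ edges, and Lemma 1 applies to any two pairs. ∎

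For three or more pairs, no proportional surplus of edges is needed. Every 3-edge-connected graph is weakly 3-linked [12], and every $(d+2)$-edge-connected graph is weakly $d$-linked [9]. We need degree exactly $d$ for $d=3,4,5$, and we argue directly.

**Lemma 3** *Let $d\ge3$, and let every node of $G$ other than $h$ have degree $d$. Suppose that every nonempty set $X\not\ni h$ with $\delta(X)<2d$ induces a path on at most two nodes, or on at most three nodes if $d=3$. Then $G$ is weakly $d$-linked.*

**Proof.** The exceptional sets have $\delta(X)=d$, $2d-2$ or $5$, so $G$ is $d$-edge-connected. If all $d$ pairs coincide, Menger's theorem applies. Assume that they do not.

Join a maximal collection of pairs, say $q$ of them, by distinct single edges. Delete these edges, and let $\delta'\ge\delta-q$ be the new cut function. We verify $(*)$ for the remaining $d-q$ pairs.

If no remaining pair lies inside $X$, then $X$ holds at most $d-q\le\delta'(X)$ tokens. If $\delta(X)+q\ge2d$, it holds at most $2d-2q\le\delta'(X)$ tokens. Two cases remain.

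*Case (i): $|X|=2$, $q\le1$, and $X$ is a remaining pair.* By maximality, the edge inside $X$ has been used. Hence $q=1$ and $\delta'(X)=2d-2$, which is the total number of tokens.

*Case (ii): $|X|=3$, $d=3$, $q=0$.* Here $\delta'(X)=5$, and no pair is adjacent. If $X$ held six tokens, every pair would consist of the two ends of the path induced by $X$. This has been excluded. ∎

**Lemma 4** *For $d\in\{3,4,5\}$ and every node set $W$, there is a weakly $d$-linked network on $W\cup\{h\}$ with at most $(d|W|+\eta_d)/2$ edges, where $\eta_3=7$, $\eta_4=12$ and $\eta_5=21$.*

**Proof.** We first give infinite $d$-regular graphs whose finite sets satisfy the condition of Lemma 3.

*Case (i): $d=3$.* Take three two-way infinite paths, the rails, numbered modulo 3. For each integer $j$, a rung joins rail $j$ to rail $j+1$. Every node is an end of exactly one rung, and on each rail the rungs occur in the order of $j$. Thus successive nodes of a rail send their rungs alternately to the other two rails.

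Let $\delta(X)\le5$. Each maximal interval of $X$ on a rail contributes 2 to $\delta(X)$, so there are at most two intervals. If there is one, then $\delta(X)=2+|X|$, and $X$ is a path on at most three nodes.

If there are two, at most one rung leaves $X$, so they lie on different rails. An interval with two or more nodes sends a rung to the third rail. Hence one of the two intervals is a single node, and at most one rung lies inside $X$. It follows that $|X|\le3$, that one rung does lie inside $X$, and that $X$ induces a path.

*Case (ii): $d\in\{4,5\}$.* Take the Cartesian product of a two-way infinite path with $K_{d-2,d-2}$. It has $2d-4\ge d$ rails, and its layers are copies of $K_{d-2,d-2}$.

Let $\delta(X)<2d$. Then $X$ meets fewer than $d$ rails, so it contains no whole layer. Each layer that it meets therefore contributes at least $d-2$ to $\delta(X)$. If $X$ met two rails and two layers, we would have $\delta(X)\ge4+2(d-2)=2d$. So $X$ lies in one rail or in one layer.

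In one rail, $|X|\ge3$ gives $\delta(X)\ge3d-4\ge2d$. In one layer, $|X|\le d-1$. There $|X|=3$ gives $\delta(X)\ge3d-4$, and $|X|=4$, which requires $d=5$, gives $\delta(X)\ge12$. Hence $|X|\le2$, and if $|X|=2$ its nodes are adjacent.

In both cases, let $W$ occupy consecutive complete rungs or layers, followed by at most one incomplete one. Identify all other nodes into $h$. This preserves $\delta(X)$ for $X\subseteq W$, so Lemma 3 applies. The degree of $h$ is at most $6+1$ if $d=3$, and at most $2(2d-4)+(d-2)^2$ otherwise. ∎

## 3. Lower Bounds for the Optimal Objective Function Value

We begin with a bound that holds even for fractional flows. Put $a_i^t=\max_j r^t_{ij}$ and $d_i=\sum_t a_i^t$. As long as some node $u$ has $d_u\le1$, apply the following step, adapted from [11].

- If $d_u=0$, delete $u$.
- If $d_u=1$, choose $t$ and $v$ with $r^t_{uv}=1$. For each $j\ne u,v$, replace $r^t_{vj}$ and $r^t_{jv}$ by $\max\{r^t_{vj},r^t_{uj}\}$. Record the edge $uv$, delete $u$, and recompute $a^t_v$ and $d_v$. The values at the other nodes do not change.

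Let $p$ be the number of recorded edges and $\overline N$ the set of surviving nodes. From now on, $a_i^t$ and $d_i$ refer to this *reduced instance*. Define
$$L=p+\Big\lceil\tfrac12\sum_{i\in\overline N}d_i\Big\rceil .$$

**Lemma 5** *We have $L\le\mathrm{OPT}$. Adding the recorded edges to a solution of the reduced $k$-IFSP instance gives a solution of the original one.*

**Proof.** A network that admits the required fractional flows satisfies the cut condition
$$\delta(X)\ge\sum_t\max\{r^t_{ij}:i\in X,\ j\notin X\}.$$
We follow this condition through the reduction. If $d_u=0$, identify $u$ with another node, if there is one. If $d_u=1$, the network has an edge at $u$, which we contract. The condition then holds for the new instance, because a cut separating $v$ from $j$ separates $u$ from one of them.

These operations remove at least $p$ edges in total. In the final network, each node $i$ has degree at least $d_i$. This proves the bound.

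For the second statement, undo the steps one at a time. The edge $uv$ is needed only by the single unit of commodity $t$ that starts at $u$. ∎

*Remark.* Lemma 7 of [11] is the corresponding bound with the values of the original instance, and in that form it can fail. If $n=3$ and the only requirements are $r_{12}=s_{13}=1$, it gives 3, whereas $\mathrm{OPT}=2$. Disjoint copies make the discrepancy arbitrarily large, so the recomputation is necessary. Our proofs do not rely on the results of [11].

Integer flows face two further obstructions. Both are instances of Seymour's characterization of two edge-disjoint paths [14].

**Lemma 6** *The pairs $(u,u')$ and $(v,v')$ cannot be linked in either of the following situations.*

*(a) The distinct nodes $u,v,u'$ lie in this order on a path of nodes of degree 2, and $v'$ is not on its section from $u$ to $u'$.*

*(b) The distinct nodes $u,v,c,u',v'$ lie in this order on a path, $c$ has degree 3, and all other nodes of the path have degree 2.*

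**Proof.** Neither path of a linkage can pass through an end of the other that has degree 2. In (a), the path from $v$ to $v'$ would pass through $u$ or $u'$.

In (b), the path from $v$ must start away from $u$, and the path from $u'$ must start away from $v'$. Both therefore pass through $c$, which would need degree at least 4. ∎

A sequence of distinct nodes is *free* if any two of its nodes that are adjacent in $H$ are consecutive in it. Subsequences of free sequences are free. In a network, a *branch node* is a node of degree at least 3. A *thread* is a component of the subgraph induced by the nodes of degree 2.

**Lemma 7** *Let $H$ have $n$ nodes and minimum degree at least 3. Let $G$ be HL-feasible for $H$, with $z(G)=n+x$. Then every node of $G$ has degree at least 2, and every thread is a path whose nodes form a free sequence. There are at most $2x$ branch nodes and at most $3x$ threads.*

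**Proof.** Two edges of $H$ at a node force its degree in $G$ to be at least 2.

Consider a path $v_1,\dots,v_m$ of nodes of degree 2. Suppose that $v_iv_j\in E(H)$ with $j\ge i+2$, and choose $j-i$ minimum. By Lemma 6(a), all $H$-neighbours of $v_{i+1}$ lie among $v_i,\dots,v_j$. By minimality, only $v_i$ and $v_{i+2}$ are possible. This contradicts the minimum degree of $H$, so the sequence is free.

A thread that is a cycle would be a component of $G$, and would contain all $H$-neighbours of its nodes. Opening it into a path would give a free sequence, so these nodes would have $H$-degree at most 2. Hence every thread is a path, attached at both ends to branch nodes.

Finally,
$$\sum_{v\text{ branch}}(\deg v-2)=2x. \tag{1}$$
So there are at most $2x$ branch nodes, and at most $\frac12\sum_{v\text{ branch}}\deg v\le3x$ threads. ∎

For 2-IFSP on a graph $H$ without isolated nodes, we have $L=\mathrm{OPT}=n$. A cycle through all nodes suffices, with half of each flow sent in each direction.

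**Theorem 8** *For $H=K_n$ with $n\ge4$,*
$$\tfrac76n\le\mathrm{OPT}_{HL}\le\mathrm{OPT}_I<\tfrac76n+2 .$$

**Proof.** The upper bound is Lemma 2 with $|W|=n-1$.

For the lower bound, let $G$ be HL-feasible with $n+x$ edges. By Lemma 7, each thread has at most two nodes. No thread has both ends at the same node of degree 3. Otherwise the third edge at that node would be a cut of size 1, whereas every cut is crossed by at least two edges of $K_n$. By Lemma 6(b), at most one two-node thread ends at any node of degree 3.

Assign each branch node to itself, and assign half the nodes of each thread to each of its ends. A node of degree 3 receives at most $1+1+\frac12+\frac12=3$. A node of degree $d\ge4$ receives at most $1+d\le3(d-2)$. By (1), $n\le6x$. ∎

**Theorem 9** *If $H$ has $n$ nodes, minimum degree at least 3 and chromatic number $\chi$, then*
$$n+\frac\chi8\le\mathrm{OPT}_{HL}\le\mathrm{OPT}_I\le n+\frac\chi2+1 .$$

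**Proof.** Take an HL-feasible network with $n+x$ edges. Colour each thread alternately with two colours of its own, and give each branch node its own colour. By Lemma 7, this is a proper colouring of $H$ with at most $8x$ colours.

Conversely, take a colouring with $\chi$ colours. Build a necklace on any $\max\{2,\lceil\chi/2\rceil\}$ nodes of $H$, one of them being the hub. It has at least $\chi$ edges. Insert what remains of each colour class into a separate edge. By Lemma 1, the result is feasible for 2-IFSP on $H$. It has $n+\max\{2,\lceil\chi/2\rceil\}$ edges. ∎

The factor between these two bounds is too large to give APX-hardness directly. We remove it for a particular family of graphs.

**Theorem 10** *There is an $\varepsilon>0$ such that, unless P = NP, neither 2-IFSP on a graph nor the HL-problem has a polynomial $(1+\varepsilon)$-approximation algorithm. In particular, neither has one with constant additive error.*

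**Proof.** Minimum vertex cover is APX-hard on cubic graphs [1]. Subdividing every edge twice increases the optimum by exactly the number of edges, and covers convert in both directions [13]. The number of edges is at most three times the optimum. Hence there is a $\gamma>0$ such that $(1+\gamma)$-approximation is NP-hard on triangle-free graphs of maximum degree at most 3.

Let $\Gamma$ be such a graph, with $m\ge8$ edges and vertex cover number $\kappa\ge m/3$. Fix a positive integer $\ell$. The graph $H$ has as nodes $\ell$ copies of each edge of $\Gamma$, so $n=\ell m$. Two copies are adjacent when their edges have no common end. Each edge of $\Gamma$ meets at most four others, so $H$ has minimum degree at least 3.

Pairwise intersecting edges of a triangle-free graph have a common end. Thus the independent sets of $H$ are the sets of copies of edges through one vertex, and $\chi(H)=\kappa$. By Theorem 9, both optima are at most $n+\kappa/2+1$.

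Now let $G$ be HL-feasible with $n+x$ edges. We construct a vertex cover of $\Gamma$. Call an edge of $\Gamma$ *heavy* on a thread if the thread contains at least two of its copies. We use two facts.

- Two edges heavy on the same thread intersect. Otherwise their copies would give a 4-cycle of $H$ inside a free sequence.
- Two edges heavy on distinct threads that end at the same node of degree 3 intersect. Otherwise two copies of each would give the situation of Lemma 6(b), with $uu'$ and $vv'$ edges of $H$.

So for each node of degree 3, one vertex of $\Gamma$ covers all edges heavy on the threads ending there. Choose such a vertex. For each thread with no end at a node of degree 3, choose one vertex covering its heavy edges. The number of these threads is at most
$$\tfrac12\sum_{\deg v\ge4}\deg v\le\sum_{\deg v\ge4}(\deg v-2).$$
By (1), at most $2x$ vertices have been chosen.

Call an edge *light* if it is heavy on no thread. A thread is the union of two independent sets of $H$, so it contains copies of at most six edges of $\Gamma$. The light edges therefore have at most $6\cdot3x$ copies on threads, and at most $2x$ copies at branch nodes. Hence there are at most $20x/\ell$ light edges. Adding one end of each gives, in polynomial time, a vertex cover of size at most $(2+20/\ell)x$.

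If $G$ is a $(1+\varepsilon)$-approximate solution of either problem, then
$$x\le\frac\kappa2+1+\varepsilon\Big(\ell m+\frac\kappa2+1\Big)\le\frac\kappa2+1+\varepsilon(3\ell+2)\kappa .$$
The cover then has size at most
$$\Big(1+\frac{10}\ell\Big)\Big(1+\frac2\kappa+2\varepsilon(3\ell+2)\Big)\kappa .$$
Choose $\ell$ large and then $\varepsilon$ small, depending only on $\gamma$. This quantity is at most $(1+\gamma)\kappa$ once $\kappa$ exceeds a constant. Instances with smaller $\kappa$ have boundedly many edges and can be solved exactly.

Finally, both optima are at least $n$ on these instances. A constant additive error would therefore give ratio $1+\varepsilon$ on all large ones. ∎

## 4. An Algorithm for 0/1 Requirements

Theorem 8 shows that comparison with the fractional-flow optimum cannot give a ratio below $7/6$. We now compare with the threads of an optimal integer-flow network instead.

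The algorithm handles both the HL-problem and 2-IFSP on $H$. Call a component of $H$ *trivial* if it is a tree (for the HL-problem) or a single node (for 2-IFSP). Let $\tau$ be the number of trivial components.

After setting aside nodes of small degree, the algorithm greedily collects long free sequences and places them on a necklace. Every two sequences need one additional node of the necklace, which we call a *joint*. The nodes left over go on a ladder.

**Algorithm 1**

**Step 0:** Copy the trivial components to the output and remove them from $H$. Stop if nothing remains.

**Step 1:** Repeatedly delete nodes of degree at most 2. Let $H'$ be the remaining graph, with $n'$ nodes. Split the deleted nodes into three independent sets, by colouring them greedily in reverse order of deletion. Store these sets as three sequences.

**Step 2:** Set $W=V(H')$. For $j=7,6,5,4,3$, perform *phase $j$*: while $W$ contains a free sequence of $j$ nodes, store one and remove its nodes from $W$. After every second sequence of the phase, remove one more node from $W$, if there is one, and make it a joint.

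**Step 3:** Build a necklace on a Steiner hub $h$, the joints and four more Steiner nodes. Insert the stored sequences into distinct edges. Add the network of Lemma 2 on $W\cup\{h\}$. Identify all Steiner nodes with a node of $H$, and stop.

**Theorem 11** *For either problem, Algorithm 1 runs in polynomial time and outputs a feasible network $G$ with*
$$z(G)\le1.0762\,z^*+13,$$
*where $z^*$ is the optimum of that problem. Consequently, both problems have a polynomial $14/13$-approximation algorithm.*

**Proof.** Step 2 searches only for sequences of at most seven nodes, so the running time is polynomial.

*Feasibility.* Let $J$ be the number of joints. Each joint follows two sequences of its own. Besides these, there are three sequences from Step 1, at most one unpaired sequence in each of the five phases, and at most two whose joint was unavailable. The $2J+10$ edges of the necklace therefore suffice.

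An edge of a trivial component is routed on its own copy. A pair with one node on the necklace and one in $W$ is replaced by two pairs ending at $h$. Each of the two parts then has at most two pairs to link, and Lemmas 1 and 2 apply.

*Cost.* Give each node removed in phase $j$ the price $1/(2j+1)$. Give each node of the final set $W$ the price $1/6$. Let $y$ be the total price. A joint and its two sequences have total price 1, so
$$z(G)\le n-\tau+J+10+\tfrac16|W|+3\le n-\tau+y+13. \tag{2}$$

*Lower bound.* Let $G'$ be an optimal solution of the HL-problem for $H'$, and write $z(G')=n'+x$. We claim that
$$z^*\ge n-\tau+x. \tag{3}$$

Consider an optimal network for $H$. Every component of $H$ lies in one of its components. A component of the network that is a tree contains only trivial components of $H$. For the HL-problem, this is because a cycle of $H$ would cross one of its one-edge cuts twice. For 2-IFSP, it is because each edge of $H$ needs two edge-disjoint paths. So at most $\tau$ components of the network have fewer edges than nodes, and each of them falls short by one.

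Discard the components that do not meet $H'$. In the others, contract one edge for each node outside $H'$, merging that node into a node of $H'$. The result is HL-feasible for $H'$, so it has at least $n'+x$ edges. This proves (3).

*Comparison.* We bound $y$ by the charging argument for greedy set cover [10]. Apply Lemma 7 to $G'$. List the nodes of a thread in reverse order of their removal from $W$, starting with those never removed.

At most two nodes of the thread are never removed, since three would form a free sequence. When the $s$-th node of the list is removed, $W$ still contains a free sequence of $s$ nodes. For $s\ge3$, the current phase is therefore at least $\min\{s,7\}$. The successive prices are at most
$$\tfrac16,\ \tfrac16,\ \tfrac17,\ \tfrac19,\ \tfrac1{11},\ \tfrac1{13},\ \tfrac1{15},\ \tfrac1{15},\ \dots$$

Put $\theta=0.0762$, so that $\frac1{15}<\theta<\frac1{13}$. The first six terms sum to less than $6\theta+0.298$. Hence a thread with $K$ nodes has total price at most $\theta K+0.298$. A branch node has price at most $\frac16<\theta+0.0905$. By Lemma 7,
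$$y\le\theta n'+3x(0.298)+2x(0.0905)\le\theta n'+(1+\theta)x .$$
Since $n'\le n-\tau$, inequalities (2) and (3) give $z(G)\le(1+\theta)z^*+13$.

Finally, $1+\theta<14/13$, and $z^*$ is at least half the number of non-isolated nodes of $H$. If that number exceeds a suitable constant, then $z(G)\le\frac{14}{13}z^*$. Otherwise we solve the instance by enumeration. ∎

## 5. The General Case

We return to $k$ arbitrary requirement matrices. Let $U$ be the set of nodes of the reduced instance whose vector $(a_i^1,\dots,a_i^k)$ has two entries 1 and all other entries 0.

As in [11,15], the algorithm serves an even part of each requirement by the nested cycles of [4,5]. What remains at a node is a vector with entries at most 3. We split it into *pieces*, which are vectors with disjoint supports. The *weight* of a piece is the sum of its entries. Nodes that have the same piece share one of the networks of Section 2.

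**Algorithm 2**

**Step 0:** Compute the reduced instance. If $\overline N$ is empty, output the recorded edges and stop.

**Step 1:** Write $a_i^t=\alpha_i^t+2\beta_i^t$. Here $\alpha_i^t=a_i^t$ if $a_i^t\le3$. Otherwise $\alpha_i^t\in\{2,3\}$ has the parity of $a_i^t$.

**Step 2:** For each commodity $t$, build a network $T_t$ as follows. For each integer $s\ge1$, add a cycle through the nodes with $\beta_i^t\ge s$. This is a double edge if there are two such nodes, and is empty if there are fewer. Choose a node $\rho_t$ maximizing $\beta_i^t$, and join it to a common Steiner hub $h$ by three edges.

**Step 3:** Split each vector $\alpha_i$ into pieces. Each entry 2 or 3 forms a piece. The entries 1 are grouped into pieces of three, and the at most two left over are added to a piece already formed. If no piece has been formed, then $i\in U$, and $\alpha_i$ itself is the only piece.

**Step 4:** For each piece $\pi$ that occurs, let $W_\pi$ be the set of nodes having it. Build a network $G_\pi$ on $W_\pi\cup\{h\}$:

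- a cycle, if $\pi$ consists of a single entry 2;
- the network of Lemma 2, if $\pi$ consists of two entries 1;
- the network of Lemma 4, if $\pi$ has weight $d\in\{3,4,5\}$.

**Step 5:** Superpose all these networks, identify $h$ with $\rho_1$, add the recorded edges, and stop.

**Theorem 12** *For every instance of $k$-IFSP with $k\ge2$, Algorithm 2 outputs a feasible network $G$ with*
$$z(G)\le L+\tfrac16|U|+C_k\le\tfrac76\mathrm{OPT}+C_k,$$
*where $C_k=O(k^5)$ and $C_2=34$. For fixed $k$, it runs in $O(n^2)$ time. For no $k\ge2$ can the coefficient $\frac16$ or $\frac76$ be lowered, whatever additive constant is allowed.*

**Proof.** By Lemma 5, it suffices to prove feasibility for the reduced instance, before $h$ is identified with $\rho_1$. Fix one pair for each commodity, and ignore pairs with requirement zero.

Let $(i,j)$ be the pair of commodity $t$. Let $\pi$ and $\pi'$ be the pieces of $i$ and $j$ whose $t$-th entry is nonzero.

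- If $\pi=\pi'$, request $\alpha_i^t$ paths from $i$ to $j$ in $G_\pi$.
- Otherwise, request $\alpha_i^t$ paths from $i$ to $h$ in $G_\pi$, and $\alpha_j^t$ paths from $j$ to $h$ in $G_{\pi'}$.

From each network, a commodity requests at most the corresponding entry of its piece. The total number of requests in $G_\pi$ is thus at most the weight of $\pi$. If $G_\pi$ is a cycle, they all concern one pair. By Lemmas 2 and 4, all requests can be met by edge-disjoint paths.

Let $E_t$ consist of the paths requested by commodity $t$, the edges of $T_t$, and the three edges $h\rho_t$. The sets $E_t$ are disjoint. By Menger's theorem, it suffices to show that every cut separating $i$ from $j$ contains at least $\min\{a_i^t,a_j^t\}\ge r_{ij}^t$ edges of $E_t$. Note that a cut separating nodes $u$ and $v$ of $\overline N$ contains at least $2\min\{\beta_u^t,\beta_v^t\}$ edges of $T_t$.

*Case (i): $\pi=\pi'$.* Then $\alpha_i^t=\alpha_j^t$, and the cut contains at least
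$$\alpha_i^t+2\min\{\beta_i^t,\beta_j^t\}=\min\{a_i^t,a_j^t\}$$
edges of $E_t$.

*Case (ii): $\pi\ne\pi'$.* The cut separates $\rho_t$ from one of the two nodes, say $i$. It therefore contains at least $2\beta_i^t$ edges of $T_t$. It also separates $i$ from $h$, or $h$ from $\rho_t$, which contributes at least $\alpha_i^t$ further edges. The total is at least $a_i^t$.

This proves feasibility. We now count edges. The network $T_t$ has at most $\sum_i\beta_i^t$ edges. If $\pi$ has weight $d$, then $G_\pi$ has at most $\frac d2|W_\pi|$ edges plus a surplus. The surplus is $1$ for a cycle, $\frac16|W_\pi|+3$ for Lemma 2, and $\eta_d/2$ for Lemma 4.

The main terms add up to $\frac12\sum_i d_i$. The sets $W_\pi$ to which Lemma 2 is applied partition $U$. A piece has at most five nonzero entries, so there are $O(k^5)$ different pieces. Of the edges $h\rho_t$, only $3(k-1)$ survive Step 5. This gives the first inequality.

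For $k=2$, the possible pieces are $(2,0)$, $(0,2)$, $(1,1)$, four pieces of weight 3, and $(1,3)$, $(3,1)$. The additive constant is
$$2\cdot1+3+4\cdot\tfrac72+2\cdot6+3=34 .$$
The second inequality follows from $|U|\le L\le\mathrm{OPT}$.

For fixed $k$, each reduction step takes $O(n)$ time. In Step 2, at most $n$ distinct cycles occur for each commodity, and each is added once with its multiplicity. The running time is therefore $O(n^2)$.

Finally, let $R^1$ and $R^2$ be the adjacency matrix of $K_n$, and let all other matrices be zero. Then $L=|U|=\mathrm{OPT}=n$, while $\mathrm{OPT}_I\ge\frac76n$ for $n\ge4$ by Theorem 8. ∎

Thus, for fixed $k$, a constant additive error is achievable with integer flows whenever $U$ is empty. Without that restriction, Theorem 10 excludes it unless P = NP. We have not tried to minimize $C_k$. We do not know the exact approximation threshold of the two 0/1 problems, nor whether a ratio below $7/6$ is achievable for arbitrary matrices.
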